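# A Short Convergence Proof for the Scalable Primal-Dual Actor-Critic Method in Safe Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the primal-dual actor-critic method of Ying, Zhang, Ding, Koppel and Lavaei for safe multi-agent reinforcement learning with general utilities. Their main theorems give an $\mathcal O(T^{-2/3})$ convergence rate and an $\widetilde{\mathcal O}(\epsilon^{-3.5})$ sample complexity, up to a truncation error $\mathcal O(\phi_0^{2\kappa})$ at communication radius $\kappa$. We give a short, self-contained proof of both, with the same algorithm, step-sizes and assumptions. Each multiplier is absorbed into its agent's shadow reward, which turns the method into projected gradient ascent on one fixed function. It then suffices to examine a single iteration. We also correct the constant in the truncation term: an example shows that, without a restriction on the policies, it must grow exponentially with the diameter of the network.

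## 1 Introduction

In safe multi-agent reinforcement learning (MARL), networked agents maximize a common objective while each obeys its own constraint. Ying et al. [1] allow both objectives and constraints to be nonlinear functions of local occupancy measures. They propose a primal-dual method that uses only $\kappa$-hop communication and show that it finds an approximate first-order stationary point (FOSP), both with exact evaluations [1, Theorem 4.4] and from samples [1, Theorem 4.6].

Their proof treats policies and multipliers as two interacting sequences. It compares consecutive regularized dual problems and uses strong convexity to cancel the cross terms between primal and dual increments. It also propagates five estimation errors and imports a decay property of Q-functions. We know of no other proof of these theorems.

The interaction can be removed because **the dual update has no memory**. An agent's new multiplier is a function of its current occupancy estimate, and this function is the derivative of a Huber penalty. Such smoothing is classical in minimax optimization [2, 3]. Here we apply it inside each local utility, so that it accounts for the sampled multipliers and the critic as well as for the exact iteration. Appendix A discusses earlier work and the origin of each ingredient.

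The contributions are the following.

- We identify the method with an unconstrained actor-critic method for penalized local utilities. Both theorems then follow from one projected gradient step, chosen by the pigeonhole principle.
- We prove all truncation and sampling estimates directly. Beyond elementary facts, we use only the policy gradient theorem and McDiarmid's inequality.
- We show that the truncation constant in [1, Lemma 3.5] is false for general $\kappa$-hop policies. Our replacement is always valid, and it equals the original constant when each policy reads only its own agent's state.

## 2 Problem formulation

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of an undirected graph with distance $d$. Let $D$ be the largest finite distance, and let $\mathcal N_i^\kappa=\{j:d(i,j)\le\kappa\}$.

**Dynamics and policies** Agent $i$ has a state $s_i$ and an action $a_i$, both from finite sets. Write $z_i=(s_i,a_i)$ and $z=(s,a)$. Transitions and policies have the product forms $\prod_i\mathbb P_i(s_i'|z)$ and $\prod_i\pi^i_{\theta_i}(a_i|s)$. The parameter $\theta$ lies in a closed convex set $\Theta=\prod_i\Theta_i$.

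**Occupancy measures** Fix an initial state distribution and a discount factor $\gamma\in[0,1)$. Let $\lambda^\theta(z)=\sum_{k\ge0}\gamma^k\,\mathbb P(z^k=z\mid\pi_\theta)$, and let $\lambda_i^\theta$ be its marginal on $z_i$. Both have mass $1/(1-\gamma)$.

**Objective and constraints** Given local utilities $f_i$ and $g_i$, the problem is
$$\max_{\theta\in\Theta}\ F(\theta):=\frac1n\sum_i f_i(\lambda_i^\theta)\quad\text{s.t.}\quad G_i(\theta):=g_i(\lambda_i^\theta)\ge0\quad\forall i\in\mathcal N.$$
Its Lagrangian is $\mathcal L(\theta,\mu)=F(\theta)+\langle\mu,G(\theta)\rangle/n$.

**Notation** The norm $\|\cdot\|$ is Euclidean, and $\mathcal P$ denotes Euclidean projection. For a scalar or vector function $\varphi$, we write $\lambda[\varphi]=\sum_z\lambda(z)\varphi(z)$ and $\|\varphi\|_\infty=\max_z\|\varphi(z)\|$.

## 3 The primal-dual actor-critic method

For a local reward $r$ of agent $j$, define
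$$Q_j^\theta(r)(z)=\mathbb E\Big[\sum_{k\ge0}\gamma^kr(z_j^k)\,\Big|\,\pi_\theta,\ z^0=z\Big].$$
Let $\psi_i(z)=\nabla_{\theta_i}\log\pi^i_{\theta_i}(a_i|s)$ be the score. The policy gradient theorem [4] states that $\nabla_{\theta_i}\langle r,\lambda_j^\theta\rangle=\lambda^\theta[\psi_iQ_j^\theta(r)]$ for fixed $r$. By the chain rule, every differentiable local utility $u_j$ satisfies
$$\nabla_{\theta_i}u_j(\lambda_j^\theta)=\lambda^\theta\big[\psi_i\,Q_j^\theta\big(\nabla u_j(\lambda_j^\theta)\big)\big].\tag{1}$$
The vector $\nabla u_j(\lambda_j^\theta)$ is called the *shadow reward* [5].

### 3.1 Spatial correlation decay and policy sensitivity

The two locality assumptions of [1] are as follows. We use the convention $\infty\cdot0=0$.

**Assumption 3.1.** Let $M_{ij}$ be the maximum of $\|\mathbb P_i(\cdot|z)-\mathbb P_i(\cdot|z')\|_1$ over $z,z'$ that differ only at agent $j$. For some $\omega>0$ and $\chi<2/\gamma$, every $i$ satisfies $\sum_je^{\omega d(i,j)}M_{ij}\le\chi$. Set $\phi_0=e^{-\omega}$.

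**Assumption 3.2.** Each $\pi^i_{\theta_i}(\cdot|s)$ is a function of the states in $\mathcal N_i^\kappa$ alone.

Influence travels through policies as well as transitions (cf. [6]). To measure it, set $\Pi_{ii}=1$. For $j\ne i$, let $\Pi_{ij}$ be the supremum of $\frac12\|\pi^i_{\theta_i}(\cdot|s)-\pi^i_{\theta_i}(\cdot|s')\|_1$ over $\theta$ and over $s,s'$ that differ only at $j$. Define
$$\sigma=\max_i\sum_je^{\omega d(i,j)}\Pi_{ij},\qquad c=2\sum_{k\ge1}\gamma^k\min\big\{(\sigma\chi/2)^k,\ e^{\omega D}\big\}.\tag{2}$$
We assume nothing about $\sigma$. In every case $c\le2e^{\omega D}/(1-\gamma)$, a bound independent of $\kappa$ and of the policies.

### 3.2 Truncated policy gradient

The truncation $\widehat Q_j^\theta(r)$ is obtained from $Q_j^\theta(r)$ by freezing the coordinates outside $\mathcal N_j^\kappa$ at arbitrary fixed values. Both are linear in $r$ and bounded by $\|r\|_\infty/(1-\gamma)$.

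For a measure $\lambda$ and functions $q=(q_1,\dots,q_n)$, put
$$\Gamma^\theta(\lambda,q)=\Big(\lambda\Big[\psi_i\cdot\frac1n\sum_{j\in\mathcal N_i^\kappa}q_j\Big]\Big)_{i\in\mathcal N}.$$
If $\|\psi_i\|_\infty\le M_\pi$ for all $i$ and $\lambda$ has mass at most $1/(1-\gamma)$, then
$$\|\Gamma^\theta(\lambda,q)\|\le A\max_j\|q_j\|_\infty,\qquad A:=\frac{\sqrt n\,M_\pi}{1-\gamma}.\tag{3}$$

**Lemma 3.3 (Truncation).** Let Assumptions 3.1 and 3.2 hold, and let $\|\psi_i\|_\infty\le M_\pi$ for all $i$.

**(I)** Every local reward $r$ satisfies $\|\widehat Q_i^\theta(r)-Q_i^\theta(r)\|_\infty\le c\,\phi_0^{\kappa+1}\|r\|_\infty$.

**(II)** Let $u_1,\dots,u_n$ be local utilities whose shadow rewards $r_j=\nabla u_j(\lambda_j^\theta)$ satisfy $\|r_j\|_\infty\le R$. With $\widehat q_j=\widehat Q_j^\theta(r_j)$,
$$\Big\|\Gamma^\theta(\lambda^\theta,\widehat q)-\nabla_\theta\frac1n\sum_ju_j(\lambda_j^\theta)\Big\|\le ARc\,\phi_0^{\kappa+1}.$$

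The proof is in Appendix B.

### 3.3 The algorithm and its penalized utilities

Iteration $t$ of [1, Algorithm 1] has three stages.

**Stage 1 (critic)** Sample $B$ independent trajectories of length $H$ under $\pi_{\theta^t}$, and let
$$\widetilde\lambda^t(z)=\frac1B\sum_{b=1}^B\sum_{k<H}\gamma^k\,\mathbf 1\{z^{b,k}=z\},$$
with marginals $\widetilde\lambda_i^t$. A subroutine returns estimates $\widetilde Q^t_{f_i}$ and $\widetilde Q^t_{g_i}$ of $\widehat Q_i^{\theta^t}(\nabla f_i(\widetilde\lambda_i^t))$ and $\widehat Q_i^{\theta^t}(\nabla g_i(\widetilde\lambda_i^t))$. The global measure $\widetilde\lambda^t$ is only notation; no agent stores it.

**Stage 2 (multiplier)** With $\widetilde G_i^t=g_i(\widetilde\lambda_i^t)$ and $\mathcal U=[0,\bar\mu]^n$, set
$$\mu^{t+1}=\mathcal P_{\mathcal U}\big(-\eta_\mu\widetilde G^t/n\big).$$

**Stage 3 (actor)** With $\widetilde q_j^{\,t}=\widetilde Q^t_{f_j}+\mu_j^{t+1}\widetilde Q^t_{g_j}$, set
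$$v^t=\Gamma^{\theta^t}(\widetilde\lambda^t,\widetilde q^{\,t}),\qquad\theta^{t+1}=\mathcal P_\Theta(\theta^t+\eta_\theta v^t).$$

In the *exact setting*, $\widetilde\lambda^t=\lambda^{\theta^t}$ and the subroutine makes no error.

Our analysis rests on the definitions
$$h(y)=\int_0^y\mathcal P_{[0,\bar\mu]}(-\eta_\mu x/n)\,dx,\qquad u_i=f_i+h\circ g_i,\qquad\Phi(\theta)=\frac1n\sum_iu_i(\lambda_i^\theta).\tag{4}$$
Stage 2 says that $\mu_i^{t+1}=h'(g_i(\widetilde\lambda_i^t))$. Hence, for every realization of the samples,
$$\nabla u_i(\widetilde\lambda_i^t)=\nabla f_i(\widetilde\lambda_i^t)+\mu_i^{t+1}\nabla g_i(\widetilde\lambda_i^t).\tag{5}$$
By linearity, $\widetilde q_i^{\,t}$ is therefore a critic for the empirical shadow reward of $u_i$. The algorithm is an unconstrained actor-critic method for $\Phi$.

## 4 Convergence analysis

We keep the remaining assumptions of [1], and their numbering.

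**Assumption 4.1.** The gradients $\nabla f_i$ and $\nabla g_i$ are $L_\lambda$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$ on a fixed compact convex set $K_i$. This set contains all measures at which they are evaluated; for instance, $K_i=\{x\ge0:\|x\|_1\le1/(1-\gamma)\}$.

**Assumption 4.2.** For all $i$ and $\theta$, $\|\psi_i\|_\infty\le M_\pi$. The gradients of $F$ and of each $G_i$ are $L_\theta$-Lipschitz on $\Theta$, where $L_\theta>0$.

**Assumption 4.3.** The dual domain is $\mathcal U=[0,\bar\mu]^n$ for some $\bar\mu>0$.

In [1], $\mathcal U$ is also required to contain the multiplier of an FOSP. We do not need this.

By compactness, some $M_r>0$ bounds $\|\nabla f_i\|$ and $\|\nabla g_i\|$ on $K_i$ for all $i$. As in [1], set
$$L_{\theta\theta}=(1+\bar\mu)L_\theta,\qquad L_{\theta\mu}=\frac{M_rM_\pi}{(1-\gamma)^2},\qquad M_\theta=\sqrt n\,(1+\bar\mu)L_{\theta\mu},$$
and use the primal step-size
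$$\eta_\theta=1/\ell,\qquad\ell=L_{\theta\theta}+4L_{\theta\mu}^2\eta_\mu.\tag{6}$$
We also write $R=(1+\bar\mu)M_r$. Stationarity is measured by $\mathcal E=\mathcal X^2+\mathcal Y^2$, where
$$\mathcal X(\theta,\mu)=\max_{\theta'\in\Theta,\ \|\theta'-\theta\|\le1}\langle\nabla_\theta\mathcal L(\theta,\mu),\theta'-\theta\rangle,\qquad\mathcal Y(\theta,\mu)=\max_{\mu'\in\mathcal U,\ \|\mu'-\mu\|\le1}\langle-G(\theta)/n,\mu'-\mu\rangle.$$

**Theorem 4.4 (Exact setting).** Under Assumptions 3.1, 3.2 and 4.1–4.3, run $T$ exact iterations with $\eta_\mu\asymp T^{1/3}$ and step-size (6). Then some $t^\star\in\{0,\dots,T-1\}$ satisfies
$$\mathcal E(\theta^{t^\star},\mu^{t^\star+1})\le\Big(1+\frac{2M_\theta}{\ell}\Big)^2\Big(\frac{8R\ell}{(1-\gamma)T}+18A^2R^2c^2\phi_0^{2\kappa+2}\Big)+\frac{n\bar\mu^2}{\eta_\mu^2}.\tag{7}$$
In particular, $\mathcal E(\theta^{t^\star},\mu^{t^\star+1})=\mathcal O(T^{-2/3})+\mathcal O(\phi_0^{2\kappa})$.

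The sample-based result uses the critic guarantee assumed in [1].

**Assumption 4.5.** Given local rewards $r_i$ and $\epsilon_0>0$, the subroutine uses $\mathcal O(\epsilon_0^{-2})$ samples and estimates each $\widehat Q_i^\theta(r_i)$ to within $\epsilon_0\|r_i\|_\infty$ in the sup norm.

**Theorem 4.6 (Sample-based setting).** Let Assumptions 3.1, 3.2, 4.1–4.3 and 4.5 hold, and let $\epsilon,\delta\in(0,1)$. Use step-size (6) and
$$T\asymp\epsilon^{-3/2},\quad\eta_\mu\asymp\epsilon^{-1/2},\quad\epsilon_0\asymp\epsilon^{1/2},\quad\delta_0=\frac{\delta}{2n(T+1)},\quad B\asymp\frac{\log(1/\delta_0)}{\epsilon^2}.$$
Let $H$ be the least positive integer with $\gamma^H\le\epsilon$. With probability at least $1-\delta$, some $t^\star\in\{0,\dots,T-1\}$ satisfies
$$\mathcal E(\theta^{t^\star},\mu^{t^\star+1})=\mathcal O(\epsilon)+\mathcal O(\phi_0^{2\kappa}).$$
The run uses $\widetilde{\mathcal O}(\epsilon^{-3.5})$ samples.

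Both theorems are proved in Appendices C and D. In [1] the parameter choices are written with $\mathcal O(\cdot)$ and $H=\log(1/\epsilon)$; we have stated them in the sense in which that proof uses them. The case $\epsilon\ge1$ is trivial because $\mathcal E$ is bounded.

### 4.1 Technical discussions

**What the proof avoids.** We never compare two consecutive multipliers. The dual recursion of [1], its strong convexity estimate and its cross terms therefore disappear. Since (4) is explicit, the chain rule also replaces the envelope theorem usual in minimax smoothing.

**Sampled multipliers.** By (5), the effect of dual noise on the actor is an ordinary shadow-reward error. Concentration is then applied only to functions determined before the batch is drawn. This matters because $\mu^{t+1}$ depends on the whole batch, so per-trajectory terms containing it are not independent.

**The truncation constant.** In both theorems, the coefficient of $\phi_0^{2\kappa}$ is proportional to $c^2$. The corresponding quantity in [1] is $c_0=2\gamma\chi M_r/(2-\gamma\chi)$, which plays the role of $M_rc$.

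- If $\gamma\sigma\chi<2$, then $c\le2\gamma\sigma\chi/(2-\gamma\sigma\chi)$, whatever the size of the network.
- If each policy reads only its own agent's state, then $\sigma=1$. This bound then gives exactly $c_0$.
- Suppose the shadow Q-functions of an instance have truncation error at most $c_0\phi_0^\kappa$, the property that [1] takes from [7]. Our proof uses Lemma 3.3(I) only for rewards $\nabla f_j+\mu_j\nabla g_j$ at true occupancy measures. Thus $Rc\phi_0^{\kappa+1}$ may be replaced throughout by $(1+\bar\mu)c_0\phi_0^\kappa$, and nothing in the original bound is lost.

For unrestricted policies, the next section shows that the factor $e^{\omega D}$ in (2) is necessary, up to powers of $n$.

## 5 An example for the truncation constant

Fix $\kappa\ge1$ and take the path $1-2-\cdots-n$ with $n=\kappa+2$. Let $\gamma=1/4$. The variables $a_1$, $s_2$ and $a_n$ are binary, and all other local spaces are singletons.

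- Agent 1 plays $a_1=1$ with probability $\theta_1\in[1/4,3/4]$. This is the only free parameter.
- Agent 2 starts in state $0$ and moves by $s_2^{k+1}=a_1^k$.
- Agent $n$, at distance $\kappa$ from agent 2, plays $a_n=s_2$ with probability $3/4$.

Let $f_n(\lambda_n)$ be the mass of $\{a_n=1\}$. All other $f_i$ are zero, and every $g_i$ is identically $1$.

The only nonzero entry of $M$ is $M_{21}=2$, so Assumption 3.1 holds with $\phi_0=1/2$ and $\chi=4<2/\gamma$. The probability that $a_n^k=1$ is $1/4$ for $k=0$ and $1/4+\theta_1/2$ afterwards. Hence
$$F(\theta)=\frac{2+\theta_1}{6n}.$$
Assumptions 3.2 and 4.1–4.3 hold with $M_\pi=4$ and $M_r=L_\lambda=L_\theta=\bar\mu=1$. Moreover, $(\theta_1,\mu)=(3/4,0)$ is an FOSP.

Since $n\notin\mathcal N_1^\kappa$, every shadow reward in agent 1's neighborhood vanishes, and so does its truncated gradient. The exact algorithm started at $\theta_1^0=1/4$ never moves, and $\mu^{t+1}=0$. Thus
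$$\mathcal E(\theta^t,\mu^{t+1})=\frac1{144n^2}\qquad\text{for all }t.$$
Letting $T\to\infty$, any bound of the form $C_1T^{-2/3}+C_2\phi_0^{2\kappa}$ must have
$$C_2\ge\frac{4^\kappa}{144n^2}=\frac{e^{2\omega D}}{576n^2}.$$
The example also contradicts [1, Lemma 3.5] directly. At $\kappa=10$ that lemma bounds the gradient error by $1/96$, whereas the error is $1/72$.

## 6 Conclusion

The primal-dual method of [1] is projected gradient ascent on an average of Huber-penalized local utilities. Its convergence rate and sample complexity follow from one coupling, one concentration bound and one ascent step. The coupling also shows that a truncation constant uniform in the network size needs control of the policies as well as of the transitions.

---

# Supplementary Materials

- **Appendix A:** Related work
- **Appendix B:** Supplementary materials for Section 3
- **Appendix C:** Supplementary materials for Section 4
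- **Appendix D:** Proof of Theorems 4.4 and 4.6

## Limitations

The constants in $\mathcal O(\cdot)$ depend on the problem instance. For unrestricted $\kappa$-hop policies, the truncation term can be too large to be informative. If the theorems of [1] are read as claiming a coefficient polynomial in $n$ for all such policies, that reading is false by Section 5, and we do not prove it. As in [1], stationarity is measured relative to the box $\mathcal U$, and the accuracy of the critic is a hypothesis.

## A Related work

**Smoothing** The closest optimization work is by Tran-Dinh, Liu and Nguyen [3]. They apply Nesterov's smoothing [2] to nonconvex-linear minimax problems, and they use the gradient formula and smoothness constant that appear in Lemma C.1(II). Their theorems concern a different, variance-reduced algorithm and hold in expectation. The same balance between smoothing and step-size appears in [9]. The metrics $\mathcal X,\mathcal Y$ and the bound on $\mathcal X$ by the step length follow [8, 1].

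**General utilities** Shadow rewards and their Monte Carlo estimation come from [5]. Treating a penalized objective as a general utility is used for other, single-agent algorithms in [10, 11]. The unconstrained method to which (5) reduces is essentially that of [12].

**Locality** The cancellation of distant agents in Lemma 3.3(II) is due to Qu, Wierman and Li [13], and is also used in [1]. Our coupling is in the style of Dobrushin [14], with exponential weights as in [7]. The decay result of [7] is stated with an additional hypothesis on the policy. Separate sensitivity matrices for the environment and the policy appear in [6]. Decay rates that deteriorate with the policy radius, consistent with Section 5, appear in [15, 16].

## B Supplementary materials for Section 3

*Proof of Lemma 3.3(I).* Let $O=\mathcal N\setminus\mathcal N_i^\kappa$. Start two trajectories under $\pi_\theta$ from state-action pairs that agree outside $O$. At each step, draw the $n$ pairs of next local states independently, each from a maximal coupling. Then draw the $n$ pairs of actions in the same way. By the product forms, each trajectory has the correct law.

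Let $p_j^k$ be the probability that the two values of $z_j^k$ differ, and let $m_j^k$ be the same probability for $s_j^k$. A maximal coupling disagrees with probability equal to half the $\ell_1$ distance. Changing one agent at a time in that distance gives the entrywise bounds
$$m^{k+1}\le\tfrac12Mp^k,\qquad p^{k+1}\le\Pi m^{k+1}.$$
In the second bound, $\Pi_{jj}=1$ covers the event that agent $j$'s states already differ.

Put $w_j=\phi_0^{d(j,O)}$, with $w_j=0$ if no path joins $j$ to $O$. Then $p^0\le w$. Within a connected component, the triangle inequality gives $w_l\le e^{\omega d(j,l)}w_j$. Between components, $M$ and $\Pi$ vanish. Hence $Mw\le\chi w$ and $\Pi w\le\sigma w$, and by induction
$$p^k\le(\sigma\chi/2)^kw.$$
Either $w_i=0$, or $w_i=\phi_0^{\kappa+1}$ and $\kappa+1\le D$. Since $p_i^k\le1$, both cases give
$$p_i^k\le\phi_0^{\kappa+1}\min\{(\sigma\chi/2)^k,e^{\omega D}\}.$$
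As $p_i^0=0$, the two values of $Q_i^\theta(r)$ differ by at most $2\|r\|_\infty\sum_{k\ge1}\gamma^kp_i^k\le c\,\phi_0^{\kappa+1}\|r\|_\infty$. Truncation changes only coordinates in $O$, so the claim follows. ∎

*Proof of Lemma 3.3(II).* Given $s$ and the other agents' actions, $\psi_i$ has mean $\sum_{a_i}\nabla_{\theta_i}\pi^i_{\theta_i}(a_i|s)=0$. If $j\notin\mathcal N_i^\kappa$, then $\widehat q_j$ does not depend on $a_i$, so $\lambda^\theta[\psi_i\widehat q_j]=0$. The sum in $\Gamma^\theta(\lambda^\theta,\widehat q)$ may therefore be extended to all $j$. By (1), block $i$ of the error equals
$$\lambda^\theta\Big[\psi_i\cdot\frac1n\sum_j\big(\widehat Q_j^\theta(r_j)-Q_j^\theta(r_j)\big)\Big].$$
By (I), its norm is at most $M_\pi Rc\,\phi_0^{\kappa+1}/(1-\gamma)$. There are $n$ blocks, which gives the factor $\sqrt n$ in $A$. ∎

## C Supplementary materials for Section 4

From now on, $u_i$ and $\Phi$ are given by (4). Let $\nu(\theta)=\mathcal P_{\mathcal U}(-\eta_\mu G(\theta)/n)$, so that $\nu_i(\theta)=h'(G_i(\theta))$.

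**Lemma C.1.** Under Assumptions 4.1–4.3, the following hold.

**(I)** On $K_i$, we have $\|\nabla u_i\|\le R$ and
$$\|\nabla u_i(x)-\nabla u_i(x')\|_\infty\le L_u\|x-x'\|,\qquad L_u:=(1+\bar\mu)L_\lambda+\eta_\mu M_r^2/n.$$
Moreover, $\sup\Phi-\inf\Phi\le W:=2R/(1-\gamma)$.

**(II)** On $\Theta\times\mathcal U$, the gradient $\nabla_\theta\mathcal L$ has norm at most $M_\theta$ and is $L_{\theta\mu}$-Lipschitz in $\mu$. Also, $\nabla\Phi(\theta)=\nabla_\theta\mathcal L(\theta,\nu(\theta))$, and $\nabla\Phi$ is $\ell$-Lipschitz.

*Proof of (I).* We have $\nabla u_i=\nabla f_i+h'(g_i)\nabla g_i$. The factor $h'(g_i)$ takes values in $[0,\bar\mu]$ and is $(\eta_\mu M_r/n)$-Lipschitz, which gives the first two bounds. The last holds because $u_i$ is $R$-Lipschitz and $\|\lambda_i^\theta-\lambda_i^{\theta'}\|\le2/(1-\gamma)$. ∎

*Proof of (II).* By (1), each $\nabla_{\theta_i}f_j(\lambda_j^\theta)$ and each $\nabla_{\theta_i}G_j$ has norm at most $L_{\theta\mu}$. This gives the bound $M_\theta$. It also shows that the Jacobian $J$ of $G/n$, which has $n^2$ blocks, has Frobenius norm at most $L_{\theta\mu}$.

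Thus $\nabla_\theta\mathcal L=\nabla F+J^\top\mu$ is $L_{\theta\mu}$-Lipschitz in $\mu$, and $\nu$ is $\eta_\mu L_{\theta\mu}$-Lipschitz. By Assumption 4.2, $\nabla_\theta\mathcal L$ is $L_{\theta\theta}$-Lipschitz in $\theta$. The chain rule gives $\nabla\Phi=\nabla F+J^\top\nu$, whose Lipschitz constant is therefore at most $L_{\theta\theta}+\eta_\mu L_{\theta\mu}^2\le\ell$. ∎

## D Proof of Theorems 4.4 and 4.6

Both theorems follow from one deterministic statement.

**Proposition D.1.** Suppose that $\|v^t-\nabla\Phi(\theta^t)\|\le e_\theta$ and $\|\widetilde G^t-G(\theta^t)\|/n\le e_\mu$ for all $t<T$. Then some $t<T$ satisfies
$$\mathcal X(\theta^t,\mu^{t+1})\le\Big(1+\frac{2M_\theta}\ell\Big)\Big(\sqrt{\frac{2\ell W}T}+3e_\theta\Big)+L_{\theta\mu}\eta_\mu e_\mu,\qquad\mathcal Y(\theta^t,\mu^{t+1})\le\frac{\sqrt n\,\bar\mu}{\eta_\mu}+e_\mu.$$

*Proof.* The $T$ increments of $\Phi$ sum to at most $W$, so we can fix $t$ with $\Phi(\theta^{t+1})-\Phi(\theta^t)\le W/T$. Put $x=\theta^{t+1}-\theta^t$. The optimality condition for the projection in Stage 3 is
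$$\langle v^t-\ell x,\ y-x\rangle\le0\qquad\text{for all }y\in\Theta-\theta^t.\tag{8}$$
Taking $y=0$ gives $\langle v^t,x\rangle\ge\ell\|x\|^2$. Since $\nabla\Phi$ is $\ell$-Lipschitz,
$$\frac WT\ge\langle\nabla\Phi(\theta^t),x\rangle-\frac\ell2\|x\|^2\ge\frac\ell2\|x\|^2-e_\theta\|x\|.$$
Solving this quadratic inequality gives $\ell\|x\|\le\sqrt{2\ell W/T}+2e_\theta$.

If $e_\theta>M_\theta$, the bound on $\mathcal X$ is trivial because $\mathcal X\le M_\theta$. Otherwise $\|v^t\|\le2M_\theta$, and for $\|y\|\le1$ inequality (8) gives
$$\langle v^t,y\rangle\le\langle v^t,x\rangle+\ell\langle x,y\rangle\le(1+2M_\theta/\ell)\,\ell\|x\|.$$
Projections are nonexpansive, so $\|\mu^{t+1}-\nu(\theta^t)\|\le\eta_\mu e_\mu$. Lemma C.1(II) then gives $\|\nabla_\theta\mathcal L(\theta^t,\mu^{t+1})-v^t\|\le e_\theta+L_{\theta\mu}\eta_\mu e_\mu$. Adding this error proves the bound on $\mathcal X$.

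Finally, let $\mu'\in\mathcal U$ with $\|\mu'-\mu^{t+1}\|\le1$. The optimality condition for the projection in Stage 2 gives
$$\langle-\widetilde G^t/n,\ \mu'-\mu^{t+1}\rangle\le\frac{\langle\mu^{t+1},\mu'-\mu^{t+1}\rangle}{\eta_\mu}\le\frac{\sqrt n\,\bar\mu}{\eta_\mu}.$$
Replacing $\widetilde G^t$ by $G(\theta^t)$ costs at most $e_\mu$. ∎

In the next two proofs, at iteration $t$, we abbreviate $\lambda=\lambda^{\theta^t}$, $\Gamma=\Gamma^{\theta^t}$ and $\widehat q_j=\widehat Q_j^{\theta^t}(\nabla u_j(\lambda_j))$.

*Proof of Theorem 4.4.* In the exact setting, (5) gives $v^t=\Gamma(\lambda,\widehat q)$. By Lemma 3.3(II), Proposition D.1 applies with $e_\theta=ARc\,\phi_0^{\kappa+1}$ and $e_\mu=0$. Squaring its bounds and using $(a+b)^2\le2a^2+2b^2$ gives (7). Both $\ell/T$ and $\eta_\mu^{-2}$ are $\mathcal O(T^{-2/3})$, and $\ell\ge L_{\theta\theta}$, so the rate follows. ∎

*Proof of Theorem 4.6.*

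**Concentration.** Condition on the history before iteration $t$, and let $\varphi$ be a vector function of $z$ determined by that history. We claim that, with probability at least $1-\delta_0$,
$$\|\widetilde\lambda^t[\varphi]-\lambda[\varphi]\|\le\zeta\|\varphi\|_\infty,\qquad\zeta:=\frac1{1-\gamma}\Big(\gamma^H+\frac{1+\sqrt{2\log(1/\delta_0)}}{\sqrt B}\Big)=\mathcal O(\epsilon).\tag{9}$$
The vector $\widetilde\lambda^t[\varphi]$ is an average of $B$ independent vectors of norm at most $b=\|\varphi\|_\infty/(1-\gamma)$. Its mean is within $\gamma^Hb$ of $\lambda[\varphi]$. Its distance $Y$ from its mean satisfies $\mathbb EY\le(\mathbb EY^2)^{1/2}\le b/\sqrt B$.

McDiarmid's inequality [17] states that a function of $B$ independent variables, which changes by at most $\beta$ when one variable changes, exceeds its mean by more than $\beta\sqrt{B\log(1/\delta_0)/2}$ with probability at most $\delta_0$. Applying it to $Y$ with $\beta=2b/B$ proves (9).

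Apply (9) to the indicator vector of $z_j$ for each $j$. Apply it also to the integrand of $\Gamma(\cdot,\widehat q)$, which is determined by $\theta^t$ and bounded by $AR$. Since $(n+1)T\delta_0\le\delta$, with probability at least $1-\delta$ we have, for all $t<T$,
$$\max_j\|\widetilde\lambda_j^t-\lambda_j\|\le\zeta,\qquad\|\Gamma(\widetilde\lambda^t,\widehat q)-\Gamma(\lambda,\widehat q)\|\le AR\zeta.\tag{10}$$

**Gradient error.** Work on this event. By (5) and Assumption 4.5, $\widetilde q_j^{\,t}$ is within $R\epsilon_0$ of $\widehat Q_j^{\theta^t}(\nabla u_j(\widetilde\lambda_j^t))$ in the sup norm. By Lemma C.1(I), the latter is within $L_u\zeta/(1-\gamma)$ of $\widehat q_j$. Now write
$$v^t-\nabla\Phi(\theta^t)=\Gamma(\widetilde\lambda^t,\widetilde q^{\,t}-\widehat q)+\big[\Gamma(\widetilde\lambda^t,\widehat q)-\Gamma(\lambda,\widehat q)\big]+\big[\Gamma(\lambda,\widehat q)-\nabla\Phi(\theta^t)\big].$$
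Bound the three terms by (3), (10) and Lemma 3.3(II), respectively. Since each $g_j$ is $M_r$-Lipschitz, Proposition D.1 applies with
$$e_\theta=A\Big(R\epsilon_0+\frac{L_u\zeta}{1-\gamma}\Big)+AR\zeta+ARc\,\phi_0^{\kappa+1},\qquad e_\mu=\frac{M_r\zeta}{\sqrt n}.$$

**Rates.** Both $L_u$ and $\ell$ are $\mathcal O(\epsilon^{-1/2})$. Hence $e_\theta=\mathcal O(\sqrt\epsilon)+ARc\,\phi_0^{\kappa+1}$. Each of $\sqrt{\ell/T}$, $\eta_\mu^{-1}$, $e_\mu$ and $\eta_\mu e_\mu$ is $\mathcal O(\sqrt\epsilon)$. Squaring the bounds of Proposition D.1 gives
$$\mathcal E(\theta^{t^\star},\mu^{t^\star+1})=\mathcal O(\epsilon)+\mathcal O(c^2\phi_0^{2\kappa}),$$
and $c$ is bounded independently of $\kappa$. The total number of samples is $T\big(BH+\mathcal O(\epsilon_0^{-2})\big)=\widetilde{\mathcal O}(\epsilon^{-3.5})$. ∎
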